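\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,times,amsmath,amssymb,amsthm,graphicx}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ww}{\mathbf{w}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}

\title{Send in the Clones\\ \Large The Number of Pieces in Weighted Envy-free Division with Subsidy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many pieces are needed to divide an interval among $n$ agents with additive valuations and unequal entitlements, so that the outcome is exactly \textbf{weighted envy-free (WEF)}. A third party may pay subsidies that make up at most a fixed fraction $\beta<1$ of the agents' total utility. The naive method replaces the agents by $W/\gcd(\ww)$ equally entitled clones, where $\ww$ is the vector of entitlements and $W$ is their sum.

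We prove that cloning is asymptotically optimal when the entitlements are drawn independently from any fixed distribution. The number of pieces per agent needed for worst-case valuations converges almost surely to $1-\beta$ times the mean entitlement divided by the gcd of the support. The limit is infinite if the support has no common divisor. This follows from a lower bound that applies to every sufficiently long entitlement vector. The same bound shows that $\Omega(n\log n/\log\log n)$ pieces are needed in the worst case whenever the entitlements are pairwise distinct, however close they are. In contrast, $n$ pieces suffice for equal entitlements, and $O(n)$ pieces always suffice for weighted proportionality.

For indivisible items on a path, and many copies of a fixed integer entitlement vector, $W/\gcd(\ww)$ blocks is the asymptotic threshold between a subsidy independent of the number of items and a subsidy linear in it.
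\end{abstract}

\section{Introduction}
\label{sec:intro}

Co-owners of a holiday house or a strip of land often hold different numbers of shares. When they divide it, they want the division to respect the shares, and each of them wants a few usable pieces. If the shares are equal, the two goals are compatible: there is always an \emph{envy-free} division that gives every agent a single interval \citep{Str80,Woo80}.

With unequal shares, or \emph{weights}, the corresponding goal is \emph{weighted envy-freeness (WEF)}: nobody prefers what another agent receives per unit of weight. An easy way to attain it is \emph{cloning}. Divide the weights by their greatest common divisor, replace each agent by that many copies, and find an envy-free division among the copies. This produces up to $W/\gcd(\ww)$ pieces, where $W$ is the total weight. The method looks very wasteful. For weights $99$ and $100$, it may give each agent about a hundred pieces. For weighted \emph{proportionality} it is indeed wasteful, since $3n-4$ cuts suffice for $n$ agents with any weights \citep{CNS20}.

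The same quantity appears in the study of money as a remedy for envy. \citet{KAG25} characterized the allocations that subsidies can make WEF. For additive valuations of indivisible items worth at most $V$ each, they obtained the subsidy bound $(W-w_{\min})V/\gcd(\ww)$. They also found that nearly equal weights can cost much more than equal weights.

We ask whether the arithmetic of the weights really limits which WEF divisions exist, and how far money can remove that limit. Our answer is that in a large population with varied tastes, WEF forces as many pieces as cloning does, and money saves pieces only in proportion to its share of the total utility. Two examples show the mechanism.

\begin{example}[A third agent makes envy irreparable]
\label{ex:three}
The resource is a sequence of weeks. Ann and Bob have weights $2$ and $3$, and value every day at $1$. Ann's bundle is one Monday--Tuesday interval and Bob's is one Wednesday--Friday interval, so neither envies the other. Carl has weight $1$, values Mondays at $1+\delta$ and other days at $1$, and holds one Saturday. His weighted envy towards Ann is $\delta/2>0$, and hers towards him is $0$. The sum of these two envies does not depend on the subsidies, so no subsidies make the outcome WEF.
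\end{example}

In any WEF outcome, Carl must hold at least as much Monday time per unit of weight as both Ann and Bob. An agent who differs from them only by liking Mondays less must hold at most as much as both. Along a long chain of agents with increasing taste for Mondays, there is little room for agents with equal tastes to hold different amounts.

\begin{example}[Equal amounts per unit of weight force cloning]
\label{ex:clone}
Suppose that Ann and Bob hold whole days only, and the same amount of each weekday per unit of weight. Suppose also that they hold some Mondays and no Fridays. Then Ann holds $2z$ Mondays and Bob holds $3z$, for some positive integer $z$. Any two Mondays are separated by a Friday. Hence Ann has at least $2$ pieces and Bob has at least $3$, one for each of their clones.
\end{example}

\subsection{Our Results}

Let $P_\beta(\ww)$ be the number of pieces needed for an exactly WEF outcome, in the worst case over additive valuations, when subsidies may supply at most a fraction $\beta<1$ of the total utility. Thus $P_0$ refers to division without money. Let $D(\ww)=W/\gcd(\ww)$ be the number of clones, and let $D_\eps(\ww)$ be the smallest number of clones that remains after deleting at most $\eps n$ agents. Section~\ref{sec:model} gives the definitions.

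For \emph{general entitlements}, we prove that
\begin{equation}
\label{eq:main}
(1-\beta-\eps)\min\Big\{D_\eps(\ww),\ \gamma\,\frac{n\ln n}{\ln\ln n}\Big\}
\ \le\ P_\beta(\ww)\ \le\ \big\lceil(1-\beta)D(\ww)\big\rceil
\end{equation}
for all $n\ge n_0$, where $\gamma>0$ and $n_0$ depend only on $\beta$ and $\eps\in(0,\frac12]$. The upper bound is a short extension of cloning (Section~\ref{sec:upper}). The lower bound is our main theorem (Section~\ref{sec:lower}). It makes no assumption on the weights.

For \emph{entitlements drawn independently from a fixed distribution}, the bounds meet, and we obtain the exact almost sure limit of $P_\beta(\ww)/n$. They also meet for copies of a fixed vector, and for the worst case over any finite set $S$ of permitted weights:
\[
\lim_{n\to\infty}\ \max_{\ww\in S^n}\frac{P_\beta(\ww)}{n}=(1-\beta)\,\frac{\max S}{\gcd (S)}
\]
(Section~\ref{sec:limits}). For $S=\{99,100\}$ this is $100$ pieces per agent without money, and $50$ if half of all utility may come from subsidies. For $S=\{1,\sqrt2\}$ the limit is infinite.

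For \emph{pairwise distinct entitlements} and any fixed $\beta<1$, the worst case needs $\Omega(n\log n/\log\log n)$ pieces (Section~\ref{sec:distinct}). If, in addition, the cake has $d$ kinds of material, called colors, with $d$ above a constant and $n\ge(d+2)^d$, the worst case is $\Theta(dn)$. Up to a constant factor, WEF then costs as much as giving everyone an exactly proportional share of every color.

For \emph{indivisible items on a path}, $D(\ww)$ blocks allow a subsidy independent of the number of items. For many copies of a fixed integer weight vector, saving any fixed fraction of these blocks can force a subsidy linear in the number of items (Section~\ref{sec:path}).

Table~\ref{tbl:results} collects the bounds. We do not determine the growth rate for general valuations when it exceeds $n\log n/\log\log n$.

\begin{table}[h!]
\caption{Worst-case number of pieces in a WEF outcome, for fixed $\beta<1$ and large $n$. Here $\kappa(\mu)$ is the mean of $\mu$ divided by the gcd of its support.}
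\label{tbl:results}
\begin{center}
\renewcommand{\arraystretch}{1.35}
\resizebox{\textwidth}{!}{
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Entitlements} & \textbf{Lower bound} & \textbf{Upper bound} & \textbf{Statements}\\ \hline
\textbf{General} & $(1-\beta-\eps)\min\{D_\eps,\gamma\frac{n\ln n}{\ln\ln n}\}$ & $\min\{\lceil(1-\beta)D\rceil,2n^2\}$ & \ref{thm:clone}, \ref{prop:consensus}, \ref{thm:main}\\ \hline
\textbf{I.i.d.\ from $\mu$}, $\kappa(\mu)<\infty$ (a.s.) & $(1-\beta-o(1))\kappa(\mu)n$ & $(1-\beta+o(1))\kappa(\mu)n$ & \ref{thm:limits}\\ \hline
\textbf{Copies of an integer vector} & $(1-\beta-o(1))D$ & $\lceil(1-\beta)D\rceil$ & \ref{thm:limits}\\ \hline
\textbf{Distinct} & $\Omega(n\log n/\log\log n)$ & $2n^2$ & \ref{thm:distinct}\\ \hline
\textbf{Distinct, $d$ colors}, $d\ge d_0$, $n\ge(d+2)^d$ & $\Omega(dn)$ & $2dn$ & \ref{thm:colors}\\ \hline
\end{tabular}}
\end{center}
\end{table}

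\subsection{Related Work}

\paragraph{Equal entitlements.}
Connected envy-free divisions were obtained by \citet{Str80} and \citet{Woo80}; see also \citet{Su99}. \citet{KRS26} study the number of cuts when the bundles must also have equal lengths.

\paragraph{Different entitlements.}
WEF cake cutting is discussed by \citet{RW98} and \citet{Zen00}, and its welfare loss by \citet{CKSV27}. For weighted proportionality, \citet{Seg19} showed that $2n-2$ cuts may be necessary and $O(n\log n)$ suffice. \citet{CNS20} lowered the upper bound to $3n-4$. A complete WEF allocation without money is weighted proportional, so it inherits the $2n-2$ lower bound. We know of no larger published lower bound for WEF. \citet{CF20} and \citet{BM25} show that the weights affect the number of \emph{queries} needed to find a proportional division. Our lower bounds concern existence, so they apply to every protocol.

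\paragraph{Exact division.}
The closest arithmetic phenomenon that we know is due to \citet{SW85}. They bound the number of intervals in a set on which several measures all take a prescribed value, and their bound is tight when that value is irrational or has a large denominator. There the equalities are part of the requirement. WEF imposes only inequalities, and we must show that these force equalities for most agents.

\paragraph{Subsidies.}
\citet{HS19} characterized the allocations that money can make envy-free. \citet{BDNSV20} proved the optimal subsidy bound for additive goods, and \citet{LMS26} extended it to goods and chores. \citet{GSW26} give tight bounds for weighted proportionality. Our starting point is \citet{KAG25}. We use the two-agent case of their cycle condition (their Theorem~3.3). We also build on their observation that, with identical items, the number of items per unit of weight must be monotone in the agent's value (their Lemma~8.1).

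\paragraph{Large economies.}
The monotonicity just mentioned is familiar from mechanism design \citep{Roc87}. The idea that a rich supply of similar tastes makes envy-freeness restrictive goes back to \citet{Var76} and \citet{CL81}, who relate efficient envy-free allocations to competitive equilibria. We apply it to a finite population, without any efficiency assumption, to obtain divisibility constraints.

\section{Model}
\label{sec:model}

\paragraph{Agents and valuations.}
The agents are $N=[n]=\{1,\dots,n\}$ and the \emph{cake} is an interval $[0,L]$. The valuation $v_i$ of agent $i$ is the integral of a non-negative integrable density. An instance has \emph{$d$ colors} if the cake can be partitioned into at most $d$ finite unions of intervals, on each of which every density is constant.

An \emph{allocation} $X=(X_1,\dots,X_n)$ partitions the cake into finite unions of intervals, some possibly empty. We ignore finite sets of points. Let $k_i$ be the least number of intervals whose union is $X_i$. The allocation has $\sum_i k_i$ \emph{pieces}, which is one more than its number of cuts.

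\paragraph{Entitlements.}
Agent $i$ has a real weight $w_i>0$. We write $w(J)=\sum_{i\in J}w_i$ and $W=w(N)$. A number $g>0$ \emph{divides} $s$ if $s/g$ is an integer. The $\gcd$ of a nonempty collection of positive numbers is the largest $g$ that divides all of them, or $0$ if there is none. A positive quantity divided by $0$ is $\infty$.

\begin{definition}[Number of clones]
Let $D(\ww)=W/\gcd(\ww)$. For $\eps\in(0,\frac12]$, let $D_\eps(\ww)$ be the minimum of $D((w_i)_{i\in N'})$ over all $N'\subseteq N$ with $|N'|\ge(1-\eps)n$.
\end{definition}

Both quantities are unchanged when the weights are rescaled. Also, $D_\eps(\ww)\ge n/2$, and $D_\eps(\ww)$ is non-increasing in $\eps$.

\paragraph{Envy and subsidies.}
An \emph{outcome} $(X,\pp)$ consists of an allocation and a subsidy $p_i\ge0$ for each agent. Utilities are quasi-linear.

\begin{definition}[Weighted envy-freeness]
An outcome is \emph{WEF} if, for all $i,j\in N$,
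\[
\frac{v_i(X_i)+p_i}{w_i}\ \ge\ \frac{v_i(X_j)+p_j}{w_j}.
\]
For $\beta\in[0,1)$, it has \emph{subsidy share at most $\beta$} if $\sum_i p_i\le\beta\sum_i(v_i(X_i)+p_i)$.
\end{definition}

Finally, $P_\beta(\ww)$ is the least $k$ such that every instance with weights $\ww$ has a WEF outcome with subsidy share at most $\beta$ and at most $k$ pieces.

\section{Upper Bounds for General Entitlements}
\label{sec:upper}

We use the following lemma of \citet{Gal84}. Let $\Delta=\{x\in\mathbb R_{\ge0}^D:\sum_jx_j=1\}$, and let $A_{ij}\subseteq\Delta$ be closed sets, for $i,j\in[D]$. Suppose that for every $i$ and every $x\in\Delta$ there is a $j$ with $x_j>0$ and $x\in A_{ij}$. Then $\bigcap_iA_{i\pi(i)}\neq\emptyset$ for some permutation $\pi$.

\begin{theorem}
\label{thm:clone}
If $D(\ww)<\infty$, then $P_\beta(\ww)\le\lceil(1-\beta)D(\ww)\rceil$.
\end{theorem}

\begin{proof}
Rescale so that $\gcd(\ww)=1$, and replace agent $i$ by $w_i$ clones. Put $D=D(\ww)$ and $k=\lceil(1-\beta)D\rceil$, and fix $H>2D\max_iv_i([0,L])$.

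A point $x\in\Delta$ defines $D$ options. Let $s=x_1+\dots+x_k$. Options $j\le k$ are consecutive intervals, starting at $0$, of lengths $Lx_j/\max\{s,\frac12\}$. Option $j>k$ is the sum of money $Hx_j$. Let $A_{ij}$ be the closed set of points at which option $j$ is a best option for clone $i$. All options have non-negative utility, and those with $x_j=0$ have utility $0$, so some best option has $x_j>0$. Gale's lemma gives a point $x$ and a bijection that assigns each clone a best option.

If $s\le\frac12$, some money option is worth at least $H/(2D)$, which exceeds the value of the cake. Then no interval is a best option, contradicting $k\ge1$. So $s>\frac12$, and the $k$ intervals cover the cake.

Give each agent the options of her clones. Let $u_i$ be the utility of a best option for agent $i$. She receives utility $w_iu_i$, and she values what $j$ receives at no more than $w_ju_i$. Hence the outcome is WEF.

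Let $\Sigma=\sum_iv_i(X_i)$. Some clone holding an interval has utility at most $\Sigma/k$, so every money option is at most $\Sigma/k$. Thus $\sum_ip_i\le(D-k)\Sigma/k$, and the subsidy share is at most $1-k/D\le\beta$.
\end{proof}

The second upper bound is folklore, and does not depend on the weights.

\begin{proposition}
\label{prop:consensus}
Every instance has a WEF outcome with no subsidy and at most $2n^2$ pieces. With $d$ colors, $2dn$ pieces suffice.
\end{proposition}

\begin{proof}
\citet{SW85} show that, for $d$ non-atomic finite measures on an interval and $r\in[0,1]$, some union of at most $d$ intervals contains exactly an $r$ fraction of each measure. Apply this $n-1$ times, each time giving the set to a new agent and concatenating what remains. With at most $2d(n-1)$ cuts, each agent $i$ receives a $w_i/W$ fraction of each measure. Take the measures to be the $n$ valuations, or the lengths of the $d$ colors. In both cases $v_i(X_j)/w_j$ does not depend on $j$.
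\end{proof}

\section{Lower Bound for General Entitlements}
\label{sec:lower}

\begin{theorem}
\label{thm:main}
For all $\beta\in[0,1)$ and $\eps\in(0,\frac12]$ there are $\gamma>0$ and $n_0$ such that every weight vector with $n\ge n_0$ agents satisfies
\[
P_\beta(\ww)\ \ge\ (1-\beta-\eps)\min\Big\{D_\eps(\ww),\ \gamma\,\frac{n\ln n}{\ln\ln n}\Big\}.
\]
\end{theorem}

\begin{remark}
One cannot replace $D_\eps$ by $D$. Suppose that $n-1$ agents have weight $1$ and the last has a huge integer weight. Then $D(\ww)$ is huge, but cloning leaves at most $2n-1$ pieces once the last agent's adjacent intervals are merged.
\end{remark}

We prove the following quantitative form.

\begin{proposition}
\label{prop:main}
For all $\beta\in[0,1)$ and $\eps\in(0,\frac12]$ there is $C\ge2$ with the following property. Suppose that $t\ge\frac12$, that $D_\eps(\ww)\ge tn$, and that $\ln n\ge Ct\ln(t+2)$. Then there is an instance with weights $\ww$ and at most $Ct$ colors in which every WEF outcome with subsidy share at most $\beta$ has at least $(1-\beta-\eps)tn$ pieces. In this instance $L$ is an integer, and every density takes values in $[1,2]$ and is constant between consecutive integers.
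\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Proposition~\ref{prop:main}]
Take $\gamma=1/C$ and $t=\min\{D_\eps(\ww)/n,\ \gamma\ln n/\ln\ln n\}$. For large $n$ we have $t\ge\frac12$ and $t+2\le\ln n$, so $Ct\ln(t+2)\le\ln n$.
\end{proof}

The plan follows Examples~\ref{ex:three} and~\ref{ex:clone}. We divide the agents into groups, each of which is a representative sample of the weights, and place the groups' valuations on a grid. Roughly a $1-\beta$ fraction of the groups must receive a substantial amount of cake. In most groups, most agents who hold a small whole number of units of a color hold exactly the same amount of it per unit of weight. If such a group has few pieces, that amount yields a common divisor of most weights, and we can count one piece for each clone.

\subsection{The Instance}

We may assume $\eps<1-\beta$. Define
\begin{gather*}
\eta=\frac{\eps}{9},\qquad K=\Big\lceil\frac{2t}{\eta}\Big\rceil,\qquad \Lambda=\frac{K^2}{\eta},\qquad \bar U=\frac{4\Lambda}{1-\beta},\\
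d=K+\Big\lfloor\frac{\bar U}{t}\Big\rfloor+1,\qquad R=\Big\lceil\frac{2Kd}{\eta^2}\Big\rceil,\qquad T=R^d,\qquad b=\Big\lfloor\frac{(1-\eta)n}{T}\Big\rfloor .
\end{gather*}
There will be $d$ colors and $T$ groups of $b$ agents each. For fixed $\beta,\eps$ and all $t\ge\frac12$, we have $K,d=O(t)$ and $\bar U,R=O(t^2)$. So we can choose $C\ge2$ with $d\le Ct$ and $\ln(2RT)\le Ct\ln(t+2)$. Then $n\ge2RT$, and
\begin{equation}
\label{eq:params}
(d-K)t>\bar U,\qquad b\ge R\ge K/\eta,\qquad T\le\eta^2n,\qquad (1-2\eta)n\le bT\le(1-\eta)n .
\end{equation}

\paragraph{Agents.}
Order the agents so that $w_1\le\dots\le w_n$. Split the first $bT$ agents into \emph{groups} by their index modulo $T$, and label the groups $N_a$ by the points $a\in[R]^d$. The remaining agents are \emph{anchors}. Their role is to prevent a few agents of very large weight from taking all the cake while the rest take money.

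Let $b'=b-\lceil\eta b\rceil$, and rescale the weights so that $w_{b'T}=1$. Agents $1,\dots,b'T$ are \emph{light} and have weight at most $1$. Agents $b'T+1,\dots,bT$ are \emph{heavy} and have weight at least $1$. Each group contains $\lceil\eta b\rceil\le2\eta b$ heavy agents.

\paragraph{Cake and valuations.}
Let $L=\lceil\Lambda W\rceil$. Since $\Lambda W\ge1$, we have $\Lambda W\le L\le2\Lambda W$. Color the unit segments of $[0,L]$ cyclically with the colors $1,\dots,d$. Anchors have density $1$ everywhere. An agent $i\in N_a$ has density
\[
\nu_{ic}=1+\eta+\eta^2\,\frac{a_c}{R}
\]
on color $c$. We put $\nu_{ic}=1$ for anchors, so all densities lie in $[1,1+2\eta]$.

\subsection{Basic Properties of WEF Outcomes}

Fix a WEF outcome with subsidy share at most $\beta$. Let $y_{ic}$ be the length of color $c$ in $X_i$, and put
\[
z_{ic}=\frac{y_{ic}}{w_i},\qquad \ell_i=\sum_{c}z_{ic},\qquad U=\max_{j\in N}\Big(\ell_j+\frac{p_j}{w_j}\Big).
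\]
In particular, $\ell_i\le U$ for all $i$.

\begin{observation}
\label{obs:geometry}
For every agent $i$:
\begin{enumerate}
\item $y_{ic}$ is an integer for all but at most $2k_i$ colors $c$;
\item $y_{ic}-y_{ic'}\le k_i$ for all colors $c,c'$, and hence $y_{ic}\le w_i\ell_i/d+k_i$.
\end{enumerate}
\end{observation}

\begin{proof}
If $y_{ic}$ is not an integer, then one of the $2k_i$ endpoints of $X_i$ lies in the interior of a segment of color $c$. An interval of length $x$ contains between $\lfloor x/d\rfloor$ and $\lfloor x/d\rfloor+1$ units of each color, so it adds at most $1$ to $y_{ic}-y_{ic'}$. Averaging over $c'$ gives the last inequality.
\end{proof}

\begin{lemma}
\label{lem:lengths}
We have $(1-\beta)UW\le(1+2\eta)L$ and $\Lambda\le U\le\bar U$. In particular, $U/d<t$.
\end{lemma}

\begin{proof}
All densities are at least $1$, so WEF gives $v_i(X_i)+p_i\ge w_iU$ for every $i$. By the bound on the subsidy share,
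\[
(1-\beta)UW\le\sum_iv_i(X_i)\le(1+2\eta)L .
\]
As $L\le2\Lambda W$, this gives $U\le\bar U$, and $\bar U<dt$ by \eqref{eq:params}. Finally, $\Lambda W\le L=\sum_iw_i\ell_i\le UW$.
\end{proof}

Adding the WEF conditions for the pairs $(i,j)$ and $(j,i)$ cancels the subsidies and gives
\begin{equation}
\label{eq:cycle}
\sum_c(\nu_{jc}-\nu_{ic})(z_{jc}-z_{ic})\ \ge\ 0 .
\end{equation}
For each group and color, define
\[
\zeta_{ac}=\min_{i\in N_a}z_{ic},\qquad \xi_{ac}=\max_{i\in N_a}z_{ic}.
\]
A \emph{$c$-line} is a set of $R$ points of $[R]^d$ that differ only in coordinate $c$. For each $c$, the grid is the disjoint union of $T/R$ such lines.

\begin{lemma}
\label{lem:monotone}
\begin{enumerate}
\item If $a,a'$ lie on a $c$-line and $a_c<a'_c$, then $\xi_{ac}\le\zeta_{a'c}$. Consequently, the intervals $(\zeta_{ac},\xi_{ac}]$ for the points $a$ of a $c$-line are pairwise disjoint subsets of $[0,U]$.
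\item If $i$ is an anchor and $j$ belongs to a group, then $\ell_i\le(1+\eta)\ell_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i\in N_a$ and $j\in N_{a'}$, the densities differ only on color $c$, where $\nu_{jc}>\nu_{ic}$. So \eqref{eq:cycle} gives $z_{ic}\le z_{jc}$. In the second part, every difference $\nu_{jc}-\nu_{ic}$ lies in $[\eta,\eta+\eta^2]$, so \eqref{eq:cycle} gives $(\eta+\eta^2)\ell_j\ge\eta\ell_i$.
\end{proof}

\subsection{Rich Groups and Uniform Groups}

Let $\sigma_a=\sum_c\zeta_{ac}$, so that $\sigma_a\le U$. Call the group $N_a$ \emph{rich} if $\sigma_a>K^2$.

\begin{lemma}
\label{lem:rich}
At least $(1-\beta-6\eta)T$ groups are rich.
\end{lemma}

\begin{proof}
Let $\lambda_a=\max_{i\in N_a}\ell_i$, and let $\lambda$ be the average of $\lambda_a$ over all groups. Let $W_1$ be the total weight of the anchors, and $W_0=W-W_1$.

We first bound the weight of a group. Each $j\in N_a$ satisfies $Tw_j\le w_j+\dots+w_{j+T-1}$. These windows of indices are disjoint, and they involve only group members and the $T$ lightest anchors. There are at least $\eta n\ge T/\eta$ anchors, so the $T$ lightest have total weight at most $\eta W_1$. Thus $Tw(N_a)\le W_0+\eta W_1$.

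By Lemma~\ref{lem:monotone}(2), every anchor $i$ has $\ell_i\le(1+\eta)\lambda$. Therefore
\[
L\le\sum_aw(N_a)\lambda_a+(1+\eta)\lambda W_1\le\lambda(W_0+\eta W_1)+(1+\eta)\lambda W_1\le(1+2\eta)\lambda W .
\]
Lemma~\ref{lem:lengths} now gives $\lambda\ge(1-\beta)U/(1+2\eta)^2\ge(1-\beta-4\eta)U$.

By Lemma~\ref{lem:monotone}(1), $\sum_{a,c}(\xi_{ac}-\zeta_{ac})\le d(T/R)U\le\eta TU$. Since $\lambda_a\le\sum_c\xi_{ac}$, the average of $\sigma_a$ is at least $(1-\beta-5\eta)U$. If a fraction $f$ of the groups are rich, the same average is at most $fU+K^2\le(f+\eta)U$, because $K^2=\eta\Lambda\le\eta U$. So $f\ge1-\beta-6\eta$.
\end{proof}

The last proof shows that members of a typical group hold approximately equal amounts per unit of weight. To obtain a divisor we need exact equality, even when the weights are arbitrarily close to one another. We therefore measure the intervals $(\zeta_{ac},\xi_{ac}]$ by the number of agents who could fall in them.

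An agent $i\in N_a$ is \emph{deviant} if, for some color $c$, we have $y_{ic}\in[K]$ and $z_{ic}>\zeta_{ac}$. A group is \emph{uniform} if it has at most $\eta b$ deviant members.

\begin{lemma}
\label{lem:uniform}
At least $(1-\eta)T$ groups are uniform.
\end{lemma}

\begin{proof}
Fix a color $c$, an integer $y\in[K]$ and a $c$-line. For each point $a$ of the line, let
\[
I_a=\{i\in[bT]:\ \zeta_{ac}<y/w_i\le\xi_{ac}\}.
\]
An agent $i\in N_a$ with $y_{ic}=y$ and $z_{ic}>\zeta_{ac}$ belongs to $I_a\cap N_a$. The weights are sorted, so $I_a$ consists of consecutive indices. As $N_a$ is a residue class modulo $T$, we have $|I_a\cap N_a|\le|I_a|/T+1$. By Lemma~\ref{lem:monotone}(1), the sets $I_a$ along the line are disjoint. Hence
\[
\sum_{a\text{ on the line}}|I_a\cap N_a|\le b+R\le2b .
\]
Summing over $c$, $y$ and the $c$-lines, there are at most $dK(T/R)\cdot2b\le\eta^2bT$ deviant agents. So at most $\eta T$ groups contain more than $\eta b$ of them.
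\end{proof}

\subsection{Counting the Pieces}

The next lemma transfers the assumption $D_\eps(\ww)\ge tn$ from the whole population to a single group.

\begin{lemma}
\label{lem:sample}
Let $J\subseteq N_a$ with $|J|\ge(1-6\eta)b$. If $\zeta>0$ and $\zeta w_i\in[K]$ for all $i\in J$, then $\zeta\, w(J)\ge tb$.
\end{lemma}

\begin{proof}
The weights in $J$ take at most $K$ values. Suppose that the value $s$ occurs $b_s\ge1$ times in $J$. The first and last of these agents have indices at least $(b_s-1)T$ apart, and all agents between them have weight $s$. Choose $(b_s-1)T$ agents of weight $s$ for each such value, and call the resulting set $N'$. By \eqref{eq:params},
\[
|N'|\ge(|J|-K)T\ge(1-7\eta)bT\ge(1-9\eta)n=(1-\eps)n .
\]
Moreover, $w(N')\le Tw(J)$, and $1/\zeta$ divides every weight in $N'$. Thus
\[
tbT\le tn\le D_\eps(\ww)\le\zeta\,w(N')\le T\zeta\,w(J). \qedhere
\]
\end{proof}

\begin{lemma}
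\label{lem:group}
If $N_a$ is rich and uniform, then $\sum_{i\in N_a}k_i\ge tb$.
\end{lemma}

\begin{proof}
Suppose that $\sum_{i\in N_a}k_i<tb$. Call a member \emph{compact} if $k_i<t/\eta$. Fewer than $\eta b$ members are not compact. Call a color $c$ \emph{regular} if $y_{ic}$ is an integer for all but at most $\eta b$ members. By Observation~\ref{obs:geometry}(1), at most $2tb/(\eta b)\le K$ colors are not regular.

For a regular color $c$, let $J_c$ be the set of members $i$ who are light, compact and not deviant, and for whom $y_{ic}$ is an integer. For any two regular colors $c,c'$, possibly equal,
\begin{equation}
\label{eq:large}
|J_c\cap J_{c'}|\ge b-2\eta b-\eta b-\eta b-2\eta b=(1-6\eta)b .
\end{equation}
Let $i\in J_c$. Observation~\ref{obs:geometry}(2) and Lemma~\ref{lem:lengths} give $y_{ic}\le U/d+t/\eta\le t+t/\eta\le K$. If $y_{ic}=0$, then $\zeta_{ac}=0$. Otherwise $y_{ic}\in[K]$, and $z_{ic}=\zeta_{ac}$ because $i$ is not deviant. In both cases,
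\begin{equation}
\label{eq:equal}
y_{ic}=\zeta_{ac}w_i\in\{0,1,\dots,K\}\qquad\text{for all }i\in J_c .
\end{equation}

\emph{Step 1: some regular color $c$ has $\zeta_{ac}>0$.}
The group has at least $\eta b$ heavy members, so some heavy member $j$ is compact. For every color $c$,
\[
\zeta_{ac}\le z_{jc}\le\ell_j/d+k_j/w_j\le t+t/\eta\le K .
\]
Since $\sigma_a>K^2$, more than $K$ colors have $\zeta_{ac}>0$. One of them is regular.

\emph{Step 2: some regular color $c'$ has $\zeta_{ac'}=0$.}
Let $e$ be any regular color with $\zeta_{ae}>0$. By \eqref{eq:large}, \eqref{eq:equal} and Lemma~\ref{lem:sample}, $\zeta_{ae}w(J_e)\ge tb$. The members of $J_e$ are light, so $w(J_e)\le b$ and $\zeta_{ae}\ge t$. If this applied to every regular color, we would have $\sigma_a\ge(d-K)t>\bar U\ge U$, which is impossible.

\emph{Step 3: counting.}
Take $c$ and $c'$ from Steps 1 and 2, and let $J=J_c\cap J_{c'}$. By Observation~\ref{obs:geometry}(2) and \eqref{eq:equal}, every $i\in J$ satisfies
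\[
k_i\ge y_{ic}-y_{ic'}=\zeta_{ac}w_i .
\]
By \eqref{eq:large} and Lemma~\ref{lem:sample}, $\sum_{i\in J}k_i\ge\zeta_{ac}w(J)\ge tb$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By Lemmas~\ref{lem:rich} and~\ref{lem:uniform}, at least $(1-\beta-7\eta)T$ groups are both rich and uniform. By Lemma~\ref{lem:group} and \eqref{eq:params}, the number of pieces is at least
\[
(1-\beta-7\eta)\,tbT\ge(1-\beta-7\eta)(1-2\eta)\,tn\ge(1-\beta-\eps)\,tn. \qedhere
\]
\end{proof}

\begin{remark}[Discarding cake]
The lower bound also holds if cake may be discarded, provided that at least a fixed fraction $\theta>0$ of its length is allocated. Take a cake of length $\lceil\Lambda W/\theta\rceil$, and set $\bar U=4\Lambda/(\theta(1-\beta))$. The allocated length lies between $\Lambda W$ and $2\Lambda W/\theta$. Lemmas~\ref{lem:lengths} and~\ref{lem:rich} hold with $L$ read as this length, and no other lemma uses $L$. The constants then depend on $\theta$ as well.
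\end{remark}

\section{Special Classes of Entitlements}

\subsection{Entitlements from a Fixed Distribution}
\label{sec:limits}

For a probability distribution $\mu$ on $(0,\infty)$, let $\kappa(\mu)\in[1,\infty]$ be its mean divided by the $\gcd$ of its support in $(0,\infty)$.

\begin{lemma}
\label{lem:weak}
Consider a sequence of weight vectors with $n\to\infty$ whose empirical distributions converge weakly to a probability distribution $\mu$ on $(0,\infty)$. Then $\liminf P_\beta(\ww)/n\ge(1-\beta)\kappa(\mu)$.
\end{lemma}

\begin{proof}
Fix a real number $A$ with $0<A<\kappa(\mu)$. We claim that $\liminf D_\eps(\ww)/n\ge A$ for some $\eps>0$, and hence for all smaller $\eps$. Given the claim, Theorem~\ref{thm:main} yields $\liminf P_\beta(\ww)/n\ge(1-\beta-\eps)A$ for all small $\eps$. The lemma follows by letting $\eps\to0$ and $A\to\kappa(\mu)$.

Suppose that the claim fails. Then, along a subsequence with $n_r$ agents, there are sets $N_r$ with $|N_r|/n_r\to1$ and numbers $g_r>0$, such that $g_r$ divides all weights in $N_r$ and $w(N_r)\le Ag_rn_r$. The empirical distributions $\mu_r$ of the weights in $N_r$ still converge weakly to $\mu$.

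The numbers $g_r$ are bounded above, because $g_r$ is at most a median of $\mu_r$. They are bounded away from $0$, because the mean of $\mu_r$ is at most $(A+o(1))g_r$, while the lower limit of these means is at least the mean of $\mu$. Pass to a subsequence with $g_r\to g\in(0,\infty)$.

Let $\omega_r$ have law $\mu_r$ and $\omega$ have law $\mu$. The integer-valued variables $\omega_r/g_r$ converge in distribution to $\omega/g$. So $\omega/g$ is almost surely an integer, and its mean is at most $A$ by Fatou's lemma. Hence $\kappa(\mu)\le A$, a contradiction.
\end{proof}

\begin{theorem}
\label{thm:limits}
Fix $\beta\in[0,1)$. The following limits hold in $(0,\infty]$.
\begin{enumerate}
\item If $w_1,w_2,\dots$ are drawn independently from any distribution $\mu$ on $(0,\infty)$, then almost surely $P_\beta(w_1,\dots,w_n)/n\to(1-\beta)\kappa(\mu)$.
\item If $\ww^{(r)}$ consists of $r$ copies of a fixed vector $\ww$, then $P_\beta(\ww^{(r)})/r\to(1-\beta)D(\ww)$.
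\item For every nonempty finite $S\subset(0,\infty)$, $\max_{\ww\in S^n}P_\beta(\ww)/n\to(1-\beta)\max S/\gcd(S)$.
\end{enumerate}
\end{theorem}

\begin{proof}
When the stated limit is finite, the upper bound follows from Theorem~\ref{thm:clone}, together with the strong law of large numbers in part 1.

The lower bounds follow from Lemma~\ref{lem:weak}. In part 1, the empirical distributions converge to $\mu$ almost surely by the Glivenko--Cantelli theorem. In part 2, the empirical distribution does not depend on $r$. For part 3, apply part 1 to distributions that have support $S$ and mean arbitrarily close to $\max S$.
\end{proof}

In particular, $O(n)$ pieces suffice for all populations with weights in a finite set $S$ if and only if all ratios within $S$ are rational. A small minority is enough to determine the divisor. If a fixed fraction $\alpha\in(0,1)$ of the agents have weight $99$ and the rest have weight $100$, then $P_0(\ww)/n\to100-\alpha$.

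\subsection{Distinct and Nearly Equal Entitlements}
\label{sec:distinct}

\begin{theorem}
\label{thm:distinct}
For fixed $\beta\in[0,1)$, we have $P_\beta(\ww)=\Omega(n\log n/\log\log n)$, uniformly over the following weight vectors:
\begin{enumerate}
\item those whose weights are pairwise distinct;
\item those with $\lfloor n/2\rfloor$ weights equal to $1$ and the rest equal to $1+\delta$, where $\delta>0$ is irrational or at most $1/\ln n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\eps=(1-\beta)/4$. In the first case $D_\eps(\ww)\ge n^2/8$, since $n/2$ or more distinct positive integers sum to at least $n^2/8$. In the second case, for $n\ge3$, any set of at least $3n/4$ agents contains both weights. If $\delta$ is irrational, they have no common divisor. Otherwise any common divisor divides $\delta$, so $D_\eps(\ww)\ge3n/(4\delta)\ge\frac34n\ln n$.
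\end{proof}

With a limited number of colors, the lower bound matches Proposition~\ref{prop:consensus}.

\begin{theorem}
\label{thm:colors}
For every $\beta\in[0,1)$ there is $d_0$ with the following property. Suppose that the weights are pairwise distinct, $d\ge d_0$ and $n\ge(d+2)^d$. Then, over instances with $d$ colors, the worst-case number of pieces needed for a WEF outcome with subsidy share at most $\beta$ lies between $(1-\beta)dn/(2d_0)$ and $2dn$.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:consensus}. For the lower bound, use Proposition~\ref{prop:main} with $\eps=(1-\beta)/2$, and set $d_0=C$ and $t=d/C\ge1$. Then $Ct\ln(t+2)\le d\ln(d+2)\le\ln n$. Since $d\ge2$, we have $n\ge8d$, so $D_\eps(\ww)\ge n^2/8\ge tn$.
\end{proof}

\section{Indivisible Items on a Path}
\label{sec:path}

We return to the model of \citet{KAG25}: there are $m$ indivisible items, valuations are additive and non-negative, and $V$ is the largest value of an item. We arrange the items on a path. A \emph{block} is a maximal run of consecutive items with the same owner.

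\begin{theorem}
\label{thm:path}
\begin{enumerate}
\item For every $\eps\in(0,\frac12)$ there are $\gamma>0$ and $n_0$ with the following property. For every weight vector with $n\ge n_0$, there are instances with arbitrarily large $m$ in which every WEF outcome with fewer than
\[
(1-2\eps)\min\{D_\eps(\ww),\ \gamma n\ln n/\ln\ln n\}
\]
blocks has total subsidy at least $\eps mV/2$.
\item If $D=D(\ww)$ is finite, every instance has a WEF outcome with at most $D$ blocks and total subsidy at most $2D^2V$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, take the instance behind Theorem~\ref{thm:main} with $\beta=\eps$, and cut each unit segment into $q$ equal items. Then $m=qL$ and $V\le2/q$. An outcome for the items is also an outcome for the cake, with one piece per block. A WEF outcome with fewer blocks than stated must therefore have subsidy share above $\eps$. So $\sum_ip_i>\eps\sum_iv_i(X_i)\ge\eps L\ge\eps mV/2$.

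For part 2, we round a connected division, as in \citet{Suk19}, and then reassign the bundles, as in \citet{BDNSV20}. Regard each item as a homogeneous unit segment. The proof of Theorem~\ref{thm:clone} with $\beta=0$ gives an envy-free assignment of intervals to the $D$ clones. Let $u_i$ be the utility of clone $i$. Round each cut up to an integer, obtaining runs of items $B_1,\dots,B_D$, some possibly empty. This changes the value of each interval, for each clone, by at most $V$. Thus $v_i(B_i)\ge u_i-V$ and $v_i(B_j)\le u_i+V$ for all clones $i,j$.

Let $\pi$ be a permutation maximizing $\sum_iv_i(B_{\pi(i)})$, and put $e_i=u_i+V-v_i(B_{\pi(i)})\ge0$. Comparing $\pi$ with the identity gives $\sum_ie_i\le2DV$. Give the edge $(i,j)$ the cost $v_i(B_{\pi(j)})-v_i(B_{\pi(i)})$, which is at most $e_i$. By \citet{HS19}, a welfare-maximizing assignment of fixed bundles becomes envy-free when each clone is paid the largest cost of a simple path starting at her, counting the empty path as $0$. Each such path costs at most $\sum_ie_i\le2DV$, so the total subsidy is at most $2D^2V$. Merging the bundles and subsidies of each agent's clones gives a WEF outcome, as in Theorem~\ref{thm:clone}.
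\end{proof}

Suppose that $\ww$ consists of many copies of a fixed integer vector. For small $\eps$, deleting $\eps n$ agents leaves the $\gcd$ unchanged, so $D_\eps(\ww)\ge(1-O(\eps))D(\ww)$. Also, $D(\ww)=O(n)$. The two parts of Theorem~\ref{thm:path} then show that the number of blocks needed for a subsidy independent of $m$ is $(1-o(1))W/\gcd(\ww)$.

\section{Future Work}

We have determined the limiting number of pieces per agent for every fixed distribution of entitlements and every subsidy share below one. When this limit is infinite, the growth rate remains open. For the weights $1$ and $\sqrt2$, our bounds are $\Omega(n\log n/\log\log n)$ and $O(n^2)$. The grid of valuations is exponentially large in the number of colors, which is where our method stops. It would be interesting to know whether $n^{1+o(1)}$ pieces suffice whenever the ratios of the weights are bounded.

The bounds in \eqref{eq:main} can also be far apart when $o(n)$ agents determine the $\gcd$ or hold much of the weight.

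Finally, our lower bounds concern exact WEF. If envy by a factor of $1+\delta$ is tolerated, one can round the weights before cloning. We do not know whether this is the best way to trade envy for pieces.

\end{document}
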